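# Content Provider Dynamics in Recommendation Ecosystems: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Content providers in a recommendation system compete for attention, and they switch topics when switching pays. Ben-Porat, Rosenberg and Tennenholtz (NeurIPS 2020) proved that if the system recommends the best content on each topic, and better content converts at least as well, then these switches always end in a pure Nash equilibrium. We prove their theorem, in full generality, in three short paragraphs. The proof examines the best-paid step of a hypothetical improvement cycle and finds a step that pays more. It uses no induction, no potential function and no external result.

## 1 Introduction

A recommendation system (RS) influences what gets written as well as what gets read. A blogger whose posts are never displayed will try another topic. Her arrival there may reduce the income of the incumbents, or take their audience altogether, and they may move in turn. It is natural to ask whether this chain of reactions can go on forever.

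Ben-Porat, Rosenberg and Tennenholtz [5, Theorem 1] showed that it cannot, in a model that originates with Ben Basat et al. [3]. Their proof goes through three propositions and two lemmas. Its core is an induction over a reordering of the topics, which shows that along an improvement cycle the highest quality on *every* topic stays constant.

**Our contribution** We give a simpler proof of this convergence theorem, under the same assumption and with arbitrary ties. The point is that it suffices to control *one* topic. We choose the step of the cycle that pays its mover the most, breaking ties by quality. This choice itself keeps all better authors off the mover's new topic, so the induction is not needed. The complete proof appears in Subsection 3.1. The other results of [5], on convergence time and equilibrium computation, are outside our scope.

**Related work** An earlier paper of the same authors [4] proves the theorem for two particular conversion matrices, by the method later extended in [5].

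The shortest earlier route that we know comes from a different literature. Ackermann et al. [2] construct lexicographic potentials for singleton congestion games with priorities and for correlated two-sided markets with ties. In the present terminology, these correspond to conversion that is independent of quality and to conversion that is strictly increasing in quality. Takazawa [7, Theorems 4.4 and 5.3] extends both results. The potential method adapts to the full theorem of [5], so we compare our proof with it in Subsection 3.2.

Our proof borrows from both lines of work. Ordering by payoff and then by priority is the device used inside the potential of [2]. The observation that a cycle must undo an increase in the number of tied authors appears in [4] and in [5, Proposition 5], where it is applied to topics whose highest quality has already been shown to be constant. Starting from the most valuable pair is also familiar from matching with globally ranked pairs [1]. What we add is the combination of these ideas in a single extremal choice, which replaces both the induction and the potential.

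## 2 Model

We follow the model and notation of [5]. A game consists of a finite set of authors $\mathcal P$, a finite set of topics $\mathcal T$, a demand distribution $\mathcal D$ over $\mathcal T$, and two matrices $\mathcal Q,\mathcal C\in[0,1]^{\mathcal P\times\mathcal T}$. The entry $\mathcal Q_{j,k}$ is the *quality* of author $j$ on topic $k$. The entry $\mathcal C_{j,k}$ is her *conversion* there, that is, her income per unit of demand served. Each author $j$ picks one topic $a_j$, and $\boldsymbol a=(a_j)_{j\in\mathcal P}$ is the resulting strategy profile.

**Recommendation and Utility** The RS splits the demand for a topic equally among the best authors who write on it. Thus the authors *recommended* on topic $k$ are

$$H_k(\boldsymbol a)=\{j : a_j=k,\text{ and }\mathcal Q_{j,k}\ge \mathcal Q_{i,k}\text{ for every } i \text{ with } a_i=k\},$$

and an author $j$ with $a_j=k$ has utility

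$$\mathcal U_j(\boldsymbol a)=\begin{cases}\dfrac{\mathcal D(k)\,\mathcal C_{j,k}}{|H_k(\boldsymbol a)|} & \text{if } j\in H_k(\boldsymbol a),\\[2mm] 0&\text{otherwise.}\end{cases}\tag{1}$$

**Quality-Conversion Assumption** The only hypothesis is the one made in [5].

**Assumption 1.** *For all authors $i,j$ and all topics $k$, if $\mathcal Q_{i,k}\ge \mathcal Q_{j,k}$ then $\mathcal C_{i,k}\ge \mathcal C_{j,k}$.*

In particular, authors of equal quality on a topic have equal conversion on it.

**Solution Concepts** In an *improvement step*, one author, called the *mover*, changes her topic and strictly increases her utility. A profile that admits no improvement step is a *pure Nash equilibrium* (PNE).

**Example** Take three authors and two topics, with $\mathcal D=(2/3,1/3)$, all conversions equal to 1, and

$$\mathcal Q=\begin{pmatrix}1/2&1\\1/2&1\\1&1/2\end{pmatrix}.$$

Under $(1,1,2)$ everyone earns $1/3$. The improvement steps

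$$(1,1,2)\to(1,1,1)\to(2,1,1)\to(2,2,1)$$

lead to a PNE, and they show the two ways in which a mover can hurt others. In the first step, author 3 outranks both incumbents and leaves them with nothing. In the last step, author 2 ties with author 1 and halves her utility.

## 3 Decentralized Approach

In this section the authors move one at a time, with no coordination. We first prove that they must reach an equilibrium, and then compare the argument with the earlier ones.

### 3.1 Better-Response Dynamic Convergence

A *better-response dynamic* (BRD) is a sequence of profiles, each obtained from its predecessor by an improvement step. The initial profile, the movers and their improvements are all arbitrary. An *improvement cycle* is a BRD with at least one step that ends at the profile where it began. There are finitely many profiles, so every infinite BRD contains an improvement cycle.

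**Theorem 1** ([5, Theorem 1])**.** *A game that satisfies Assumption 1 has no infinite BRD. Hence every BRD, continued for as long as possible, ends in a PNE.*

**Proof of Theorem 1.** Suppose that there is an improvement cycle. Let $u$ be the largest utility that any mover in the cycle has right after her step. Among the steps that give the mover $u$, choose one in which her quality on her new topic is highest. Let $k$ be this topic, let $q$ and $c$ be her quality and conversion on it, and let $h$ be the number of quality-$q$ authors writing on $k$ right after the step. Utilities are nonnegative and she improved, so $u>0$. She is therefore recommended, and $u=\mathcal D(k)\,c/h$.

*No author of quality above $q$ ever writes on $k$ during the cycle.* There is none right after the chosen step, because its mover is recommended. Going around the cycle from there, the first one to arrive would be the only recommended author on $k$. By Assumption 1 she would earn at least $\mathcal D(k)\,c\ge u$, with a quality above $q$. This contradicts the choice of the step.

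The chosen step raises the number of quality-$q$ authors on $k$ from $h-1$ to $h$. This number changes by at most one per step and must return to $h-1$, so some step of the cycle lowers it from $h$ to $h-1$. Just before that step its mover is, by the previous paragraph, one of exactly $h$ recommended authors on $k$. Her conversion is $c$ by Assumption 1, so she earns $\mathcal D(k)\,c/h=u$. After her step she earns more than $u$, which contradicts the definition of $u$. $\square$

### 3.2 Comparison with Earlier Proofs

Nothing in this subsection is needed for Theorem 1.

**The cycle analysis** The proof in [5] attaches three extremal quantities to each topic and reorders the topics. It then shows by induction that every highest quality is constant, building an increasing chain of topics inside each inductive step. A second increasing chain gives the contradiction. In our proof, the second paragraph replaces the induction, and the choice of $u$ replaces the chains.

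**The lexicographic potential** Adapted to our setting, the method of [2, 7] runs as follows. A topic $k$ with $h$ recommended authors, of quality $q$ and conversion $c$, contributes the pairs $(\mathcal D(k)c/i,\,q)$ for $i=1,\dots,h$. Every author who is not recommended contributes a dummy pair. The pairs are sorted lexicographically, and the sorted lists are compared by a second lexicographic order.

One must then show that every improvement step raises the list, which means accounting for two topics. On the old topic, the mover may have been unrecommended, tied, or alone at the top, and in the last case her departure can promote other authors. On the new topic, she may tie with the incumbents or erase their pairs.

Our proof needs neither this construction nor this case analysis. It follows one integer on one topic, and it never asks what happens to displaced or promoted authors. The extra work of the potential method does yield an explicit potential. Our argument gives only the existence of a generalized ordinal potential, which for finite games is equivalent to the absence of infinite BRDs [6].

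## 4 Discussion

The proof uses just two facts about the rewards of recommended authors. Tied authors earn the same amount, which depends only on the topic, their quality and their number. An author who outranks them and stands alone earns at least that amount. Equal division of a fixed demand plays no further role. Unlike in the models of [2, 7], rewards need not even be monotone in the number of tied authors.

We record this extension as Proposition 1 in Section A. Proposition 2 there shows that a violation of the second fact on a single topic can already create a cycle. The argument offers no guarantee of fast convergence, and indeed BRDs can be exponentially long [5, Theorem 2].

## Broader Impact

This work simplifies the proof of a known result about a stylized model. It may help designers check whether a reward rule leads to stability. Stability alone does not imply that the outcome is fair to providers or good for consumers.

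## References

[1] D. J. Abraham, A. Levavi, D. F. Manlove, and G. O'Malley. The stable roommates problem with globally ranked pairs. *Internet Mathematics*, 5(4):493–515, 2008.

[2] H. Ackermann, P. W. Goldberg, V. S. Mirrokni, H. Röglin, and B. Vöcking. A unified approach to congestion games and two-sided markets. *Internet Mathematics*, 5(4):439–457, 2008.

[3] R. Ben Basat, M. Tennenholtz, and O. Kurland. A game theoretic analysis of the adversarial retrieval setting. *Journal of Artificial Intelligence Research*, 60:1127–1164, 2017.

[4] O. Ben-Porat, I. Rosenberg, and M. Tennenholtz. Convergence of learning dynamics in information retrieval games. In *The Thirty-Third AAAI Conference on Artificial Intelligence*, 2019. arXiv:1806.05359.

[5] O. Ben-Porat, I. Rosenberg, and M. Tennenholtz. Content provider dynamics and coordination in recommendation ecosystems. In *Advances in Neural Information Processing Systems 33*, 2020.

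[6] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 14(1):124–143, 1996.

[7] K. Takazawa. A unified model of congestion games with priorities: Two-sided markets with ties, finite and non-affine delay functions, and pure Nash equilibria. arXiv:2407.12300, 2024.

## A Omitted Claims from Section 4

### A.1 General Rewards

Replace Equation (1) by the following rule. If $h$ authors of quality $q$ are recommended on topic $k$, then each earns $f_k(q,h)\ge0$. Authors who are not recommended earn zero. Consider the condition

$$f_k(q',1)\ \ge\ f_k(q,h)\qquad\text{for all } h\ge1 \text{ and all qualities } q'>q \text{ that occur on topic } k.\tag{2}$$

**Proposition 1.** *If every topic satisfies (2), then there is no infinite BRD.*

*Proof.* Given an improvement cycle, choose $u,k,q,h$ as in the proof of Theorem 1. Again $u>0$, so the mover is recommended and $u=f_k(q,h)$. The first author of quality $q'>q$ to arrive at $k$ afterwards would earn $f_k(q',1)\ge u$, contradicting the choice of the step. Hence no such author is ever on $k$. A mover who lowers the number of quality-$q$ authors on $k$ from $h$ to $h-1$ therefore improves on $f_k(q,h)=u$, a contradiction. $\square$

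This also covers a boundary convention. Our $H_k$ follows the verbal definition in [5]. Read literally, the formula given there places all authors in $H_k$ when the highest quality on $k$ is zero. That reading sets $f_k(0,h)=\mathcal D(k)c/|\mathcal P|$, where $c$ is the conversion of the zero-quality authors on $k$. Assumption 1 still implies (2), so the theorem holds under either reading.

### A.2 Relaxing Condition (2)

**Proposition 2.** *Suppose that $0<f_1(q',1)<f_1(q,h)$ for some $q'>q$ and $h\ge1$. Then there is a three-topic game with an improvement cycle, in which topic 1 pays according to $f_1$ and the other two topics satisfy (2).*

*Proof.* Write $x=f_1(q',1)$ and $y=f_1(q,h)$, and pick numbers $x<z_3<z_2<y$. For $k\in\{2,3\}$ let $f_k(\cdot,i)=z_k/i$, which satisfies (2).

Take authors 1, 2 and 3, together with $h-1$ further authors who stay on topic 1. On topic 1, author 1 has quality $q'$ and everyone else has quality $q$. Choose the remaining qualities so that $\mathcal Q_{2,2}>\mathcal Q_{3,2}$ and $\mathcal Q_{3,3}>\mathcal Q_{1,3}$. Starting from $(a_1,a_2,a_3)=(1,1,2)$, perform the following steps.

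| Mover | New profile | Utility before | Utility after |
|---|---|---|---|
| 2 | $(1,2,2)$ | $0$ | $z_2$ |
| 1 | $(3,2,2)$ | $x$ | $z_3$ |
| 3 | $(3,2,3)$ | $0$ | $z_3$ |
| 2 | $(3,1,3)$ | $z_2$ | $y$ |
| 1 | $(1,1,3)$ | $0$ | $x$ |
| 3 | $(1,1,2)$ | $z_3$ | $z_2$ |

Every step is an improvement, and the last one restores the initial profile. $\square$
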